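# Sharp stepsize thresholds for stochastic gradient-free descents on Lipschitz objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-point gradient-free method with Gaussian directions, with and without momentum, in a fixed dimension. The objective is Lipschitz and bounded below, possibly nonsmooth and nonconvex, and the sample Lipschitz constants have all moments. First, we show that the plain method with a constant stepsize produces a $(\delta,\varepsilon)$-Goldstein stationary point, with probability $9/10$, in $(1+\Delta/\delta)\varepsilon^{-3-o(1)}$ steps, where $\Delta$ is the initial gap. The earlier bound for the plain method was of order $\varepsilon^{-4}$. The $o(1)$ depends on the dimension in a non-explicit way. Second, we take a stepsize of order $k^{-s}$, a probing radius of order $k^{-c}$ no smaller than the stepsize, and a momentum that averages the last $k^b$ directions. Under mild regularity of these schedules, the objective values stay bounded almost surely if $s>\min\{(1+2c)/3,\,1-b\}$, and can tend to $+\infty$ if the reverse strict inequality holds. In the stable range, the last iterate becomes stationary on every problem if and only if $b\le s$. The main tool is an energy inequality for noisy inertial descent on a polynomial, with a constant independent of its coefficients.

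## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E_\xi[f(x,\xi)],$$
when only values of $f(\cdot,\xi)$ are available. In machine learning, $f$ is the loss on one sample, and it is often neither convex nor differentiable. The basic gradient-free method [18] draws a sample $\xi_k$ and a direction $\zeta_k\sim N(0,I_d)$, and sets
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\frac{f(x_k+h_k\zeta_k,\xi_k)-f(x_k,\xi_k)}{h_k}\,\zeta_k.\tag{1.1}$$

Luo and Xu [16] studied such steps on smooth objectives with $h_k=\alpha_k$. They also proposed a momentum that averages all past directions with weights $j^p$. Their paper raises two questions: which decay rates of the stepsize are admissible, and what is gained when momentum reduces the variance. Their $\mathcal O(1/k^2)$ rate rests on an extra assumption about the iterates. It cannot be a worst-case guarantee, since estimating a mean is a special case of the problem. We address both questions for Lipschitz objectives.

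The usual analysis applies a one-step mean-variance bound to a smoothed objective. This bound allows an increase of order $\alpha_k^2/h_k$ per step. It leads to the condition $\sum\alpha_k^2/h_k<\infty$, an analogue of the condition in [3], and to the complexity $\delta^{-1}\varepsilon^{-4}$ of [15, 18]. To our knowledge, the rate $\delta^{-1}\varepsilon^{-3}$ has been reached only by changing the method, through variance reduction [5], online learning [7, 13] or momentum [25]. The bound $d\delta^{-1}\varepsilon^{-3}$ of [13] is optimal when the dimension may grow [23]. Slower stepsize decay has been treated for smooth objectives under compactness and Sard-type assumptions [1, 12].

In this work we show that the increase per step is, up to a subpolynomial factor, at most
$$\alpha_k^3/\ell_k^2,\qquad \ell_k^2=h_k^2+\alpha_k^2/\lambda_k,$$
where $1-\lambda_k$ is the momentum factor. Thus a wide probe and a long memory can replace one another. For a 1-Lipschitz objective in fixed dimension, with all moments finite, we obtain the following.

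- The unmodified method (1.1) has complexity $\varepsilon^{-3-o(1)}$ (Theorem 3.3). No constant stepsize $\alpha\le\delta$ gives a smaller exponent when the output is a random iterate (Proposition 3.4).
- For power-law schedules with $\alpha_k\le h_k$, convergence of $\sum\alpha_k^3/\ell_k^2$ gives the exact stability threshold, apart from the boundary case (Theorems 4.2 and 4.3). Without momentum, it replaces $s>(1+c)/2$ by $s>(1+2c)/3$.
- In the stable range, last-iterate stationarity holds on every problem exactly when $\alpha_k/\lambda_k$ is bounded (Theorems 4.2 and 4.4).

The proof follows the iterates for about $(h/\alpha)^2$ steps, on a scale where the smoothed objective is nearly a polynomial. A comparison with quadratics was used in [8] for stochastic gradients with Lipschitz Hessians. We need every degree, and we must allow inertia. For this we use Lipschitz stratifications [17], which were applied to subgradient methods on a fixed tame function in [6, 14]. Here the objective need not be tame.

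Section 2 gives the assumptions and the energy inequality. Section 3 analyzes blocks of iterations and proves the rate. Section 4 determines the thresholds with momentum, and Section 5 concludes.

## 2. Assumptions and analysis framework

### 2.1. Assumptions of objectives

**Assumption 2.1.** The function $F$ is 1-Lipschitz and bounded below by $F_{\inf}$. Each $f(\cdot,\xi)$ is $G(\xi)$-Lipschitz, and $\mathbb E[G(\xi)^q]<\infty$ for every $q$.

The Lipschitz constant 1 is a normalization. Constants $C$ may depend on $d$, on these moments, and on fixed exponents.

Let $\partial_\delta F(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$ [10]. Put
$$\Theta_\delta(x)=\operatorname{dist}(0,\partial_\delta F(x)).$$
A point is $(\delta,\varepsilon)$-stationary if $\Theta_\delta(x)\le\varepsilon$.

Write $F_h(x)=\mathbb E F(x+h\zeta)$ and $F_0=F$. Since $\nabla F_h$ is the convolution of the bounded function $\nabla F$ with a Gaussian,
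$$\begin{gathered}|F_h-F_{h'}|\le\sqrt d\,|h-h'|,\qquad \|\nabla F_h-\nabla F_{h'}\|\le C|h/h'-1|,\\ \|\nabla^2F_h\|\le 1/h,\qquad \|\nabla^{r+1}F_h\|\le C_rh^{-r}.\end{gathered}\tag{2.1}$$
If $\|x'-x\|\le\delta/2$, then also
$$\operatorname{dist}(\nabla F_h(x'),\partial_\delta F(x))\le2\,\mathbb P(h\|\zeta\|>\delta/2).\tag{2.2}$$

### 2.2. Vector fields along polynomial graphs

We use the following known result.

**Uniform Lipschitz stratification.** *Let $Z$ range over a semialgebraic family of compact subsets of a fixed ball in $\mathbb R^N$. There are semialgebraic families of closed sets $\emptyset=Z^{-1}\subset Z^0\subset\dots\subset Z^N=Z$ and a constant $C$ with these properties. Each $Z^j\setminus Z^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Each unit tangent vector at $a\in Z^j\setminus Z^{j-1}$ extends to a vector field on $Z$, tangent to all these manifolds, with Lipschitz constant at most $C(1+1/\operatorname{dist}(a,Z^{j-1}))$.*

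This combines [11, Theorem 1.3.5] with the extension criterion [19, Proposition 1.5], whose constant is controlled by those in Mostowski's conditions. One applies the criterion to the field that equals the given vector at $a$ and vanishes on $Z^{j-1}$.

Estimates of the next type go back to [17, 20]. We prove the form we need. The dot product on $\mathbb C^N$ is bilinear.

**Lemma 2.2.** *Let $q$ be a polynomial of degree at most $r$ on $\mathbb C^N$ whose gradient does not vanish on its zero set. Let $p,v\in\mathbb C^N$ satisfy $|v\cdot\nabla q(y)|\le\Lambda\|y-p\|\|\nabla q(y)\|$ at every zero $y$ of $q$. Then $|v\cdot\nabla q(p)|\le C_{N,r}\Lambda|q(p)|$.*

*Proof.* We may assume that $p=0$, $q(0)\ne0$ and $n=\deg q\ge1$. For $e\in\mathbb C^N$, let $\rho_1(e),\dots,\rho_n(e)$ be the roots of the monic polynomial $\rho\mapsto\rho^nq(e/\rho)/q(0)$. Their sum is $-e\cdot\nabla q(0)/q(0)$.

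Let $D(e)$ be the constant term of this polynomial times its discriminant. Then $D$ is a polynomial of bounded degree. It is nonzero, because a generic line through $0$ meets the zero set of $q$ transversally in $n$ points. Let $e_0$ maximize $|D|$ on the unit ball. By equivalence of norms, $D$ has no zero on a ball around $e_0$ whose radius depends only on $N$ and $r$. On this ball the roots are distinct, nonzero and holomorphic.

On a complex line through $e_0$, each $\rho_i$ is constant or takes every value at most $n$ times. Hence the image of $\log\rho_i$ on that line contains no disc of radius greater than $\pi n$. Bloch's theorem gives $\|\nabla\log\rho_i(e_0)\|\le C$.

Differentiating $q(e/\rho_i(e))=0$ shows that $\nabla\rho_i$ is a multiple of $\nabla q(e/\rho_i)$. The hypothesis therefore gives, at $e_0$,
$$|v\cdot\nabla\rho_i|\le\Lambda\|e_0/\rho_i\|\,\|\nabla\rho_i\|\le C\Lambda.$$
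Sum over $i$ to finish. ∎

Let $B$ be the closed ball of radius 5 in $\mathbb R^{d+1}$.

**Lemma 2.3.** *Let $Q_n$ be real polynomials of degree at most $r$ on $\mathbb R^d$. After passing to a subsequence, there is a closed set $\Gamma\subset B$ that contains every cluster point in $B$ of the graphs of the $Q_n$. It has a finite partition with the following property.*

*Suppose that $a$ and $a_l\ne a$ lie in one part, that $a_l\to a$, and that $(a_l-a)/\|a_l-a\|\to(V,U)\in\mathbb R^d\times\mathbb R$. Then there are $\Lambda<\infty$ and, along a further subsequence, $\Lambda$-Lipschitz maps $(V_n,U_n):B\to\mathbb R^d\times\mathbb R$ such that $(V_n,U_n)(a)\to(V,U)$ and*
$$|V_n(x,z)\cdot\nabla Q_n(x)-U_n(x,z)|\le\Lambda|Q_n(x)-z|\quad\text{on }B.\tag{2.3}$$

*Proof.* Let $Z_n$ be the zero set of $q_n=Q_n(x)-z$ in the closed ball of radius 6 in $\mathbb C^{d+1}=\mathbb R^{2d+2}$. Stratify these sets as above. Pass to a subsequence along which each $Z_n^j$ has a Hausdorff limit $S^j$, possibly empty. The parts of $\Gamma$ are the sets $B\cap(S^j\setminus S^{j-1})$.

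Let $a\in S^j\setminus S^{j-1}$, and choose $p_n\in Z_n^j$ tending to $a$. A fixed neighborhood of $a$ misses $Z_n^{j-1}$ for large $n$. So an orthonormal basis of $T_{p_n}Z_n^j$ extends to tangent fields with bounded Lipschitz constants. Along a subsequence, $T_{p_n}Z_n^j$ converges to a subspace $E$.

We claim that $(V,U)\in E$. Suppose instead that its distance from $E$ is $4\gamma>0$. The tangent fields show that, in a fixed small ball around $a$ and for large $n$, every tangent space of $Z_n^j$ is a graph over $E$ of slope at most $\gamma$.

For large $l$, take a point of $Z_n^j$ very close to $a_l$. Lift to $Z_n^j$ the segment that joins its projection on $E$ to the projection of $a$. The lift exists because $Z_n^j$ is closed. It ends at an isolated point of $Z_n^j\cap(a+E^\perp)$, whose distance from $a$ lies between $\gamma\|a_l-a\|$ and $2\|a_l-a\|$. Using several $l$ with rapidly decreasing $\|a_l-a\|$, we obtain arbitrarily many isolated points for large $n$. This contradicts the uniform bound on the number of components in a semialgebraic family.

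Thus there are uniformly Lipschitz tangent fields $\mathcal V_n$ on $Z_n$ with $\mathcal V_n(p_n)\to(V,U)$. Extend them to $\mathbb C^{d+1}$ by Kirszbraun's theorem. Let $p\in B$ and $q_n(y)=0$. Either $y\in Z_n$ and $\mathcal V_n(y)\cdot\nabla q_n(y)=0$, or $\|y-p\|\ge1$. In both cases $v=\mathcal V_n(p)$ satisfies the hypothesis of Lemma 2.2 with a uniform constant. The real part of $\mathcal V_n$ has the required properties. ∎

### 2.3. Energy framework

The following deterministic result replaces the one-step mean-variance bound. In our application, $z_k$ is the total energy, $\mu$ is the memory length, and $y_k$ is the iterate corrected for its momentum.

**Theorem 2.4.** *For $d,r\in\mathbb N$ and $0<\theta\le1/2$ there is a constant $C$ with the following property. Let $P$ be a polynomial of degree at most $r$ on $\mathbb R^d$, and let $A>0$ and $\mu\ge1$. Let $x_k,y_k\in\mathbb R^d$ and $z_k\in\mathbb R$ for $0\le k\le K$, and put $v_k=\|x_k-x_{k-1}\|$. Suppose that, for all $0\le i<j\le K$,*

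- *(a)* $\;z_j-z_i+\frac12\sum_{k=i+1}^jv_k^2\le A\,(1+(j-i)/\mu)$;
- *(b)* $\;\|y_j-x_j\|\le\mu v_j$ *and* $|z_j-P(x_j)|\le A+\mu v_j^2$;
- *(c)* $\;\big\|y_j-y_i+\sum_{k=i}^{j-1}\nabla P(x_k)\big\|^2\le A(j-i)$.

*Then*
$$z_K-z_0+\frac{\|x_K-x_0\|^2}{4K}\le CAK^\theta.$$

*Proof.* **Step 1: normalization.** Suppose the statement fails. Then there are examples, indexed by $n$, for which
$$S=\max_{i<j}\,(j-i)^{-\theta}\Big(z_j-z_i+\frac{\|x_j-x_i\|^2}{4(j-i)}\Big)\ge nA.$$
We mostly suppress $n$. Restrict to a maximizing interval, call it $[0,K]$, and translate so that $x_0=0$ and $z_0=0$. The hypotheses are invariant under the scaling
$$(x,y,z,P,A)\mapsto(tx,ty,t^2z,t^2P(\cdot/t),t^2A).$$
So we may assume that $z_K+\|x_K\|^2/(2K)=1$. Then $0<SK^\theta\le1$, and $A\to0$.

Put $X=x/\sqrt K$, $Y=y/\sqrt K$, $Q(X)=P(\sqrt KX)$ and $t_{ij}=(j-i)/K$. We have
$$z_j-z_i+\frac{\|X_j-X_i\|^2}{4t_{ij}}\le t_{ij}^\theta.\tag{2.4}$$
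Since $S>0$, we get $\|X_K\|\le2$ and $z_K\ge-1$. Hence $-2\le z_k\le1$ and $\|X_j-X_i\|\le4t_{ij}^{1/2}$. In particular, every pair $(X_k,z_i)$ lies in $B$.

By (a) and Cauchy–Schwarz, $1\le A(1+K/\mu)$. Thus $\mu/K\to0$ and $K\to\infty$. Using (a) again gives $(\mu/K)\sum v_k^2\to0$. By (b), the three quantities
$$\frac1K\sum_{k\ge1}|z_k-Q(X_k)|,\qquad\frac1K\sum_{k\ge1}\|Y_k-X_k\|^2,\qquad\sum_{k\ge1}\|X_k-X_{k-1}\|\|Y_k-X_k\|\tag{2.5}$$
tend to zero. By (c), the sequence $w_k=Y_k+K^{-1}\sum_{i<k}\nabla Q(X_i)$ satisfies $\|w_j-w_i\|^2\le At_{ij}$.

**Step 2: a limiting path that climbs.** Put $u=X_K/2$ and
$$\psi_k=z_k+2u\cdot X_k-\|u\|^2k/K.$$
Then $\psi_0=0$, $\psi_K\ge1$ and $\psi_j-\psi_i\le9t_{ij}^\theta$. For $0<\sigma<1$, let $k(\sigma)$ be the first index with $\psi_k\ge\sigma$. Its overshoot tends to zero.

By the Arzelà–Ascoli and Helly theorems, we may assume that $u$ converges, that the interpolated paths converge uniformly to a path $X(\cdot)$, and that $k(\sigma)/K\to T(\sigma)$ for all $\sigma$, with $T$ nondecreasing. We also pass to the subsequence of Lemma 2.3. Writing $u$ for the limit as well, we get
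$$(X_{k(\sigma)},z_{k(\sigma)})\to a(\sigma)=\big(X(T(\sigma)),\ \sigma-2u\cdot X(T(\sigma))+\|u\|^2T(\sigma)\big).$$

For $\sigma<\sigma'$, put $\tau=T(\sigma')-T(\sigma)$. Then $\sigma'-\sigma\le9\tau^\theta$, so $\tau>0$. With $i=k(\sigma)$ and $j=k(\sigma')$, we have $\psi_j\ge\psi_i$, and hence $z_i-z_j\le8t_{ij}^{1/2}$. Together with (2.4), this gives
$$|z_k-z_i|+\|X_k-X_i\|\le13t_{ij}^\theta\qquad(i\le k\le j).\tag{2.6}$$
By (2.5) and (2.6), $a(\sigma)\in\Gamma$ whenever $T$ is continuous at $\sigma$.

Classify these $\sigma$ by the part of $\Gamma$ that contains $a(\sigma)$. All but countably many points of a subset of $\mathbb R$ are limits from the right of that subset. Moreover, $T$ is differentiable almost everywhere. So we can fix a point $\sigma$ of differentiability and a sequence $\sigma_l\downarrow\sigma$ in the same class.

Write $\tau_l=T(\sigma_l)-T(\sigma)$ and $a(\sigma_l)-a(\sigma)=(\Delta_lX,\Delta_lz)$. Then
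$$\sigma_l-\sigma=\Delta_lz+2u\cdot\Delta_lX-\|u\|^2\tau_l,\qquad 0<\tau_l\le C(\sigma_l-\sigma).\tag{2.7}$$
The chords $(\Delta_lX,\Delta_lz)$ are therefore nonzero. We may assume that their directions converge to a unit vector $(V,U)$. Take the fields $(V_n,U_n)$ of Lemma 2.3.

**Step 3: testing the dynamics.** We claim that
$$V\cdot\Delta_lX+U\tau_l=\mathcal O(\tau_l^{1+\theta})\tag{2.8}$$
uniformly in $l$. Fix $l$, put $i=k(\sigma)$, $j=k(\sigma_l)$ and $W_k=V_n(X_k,z_i)$, and let $n\to\infty$. By (2.5), we can choose $i'<j'$ in $[i,j]$, within $o(K)$ of the two endpoints, at which $\|Y-X\|\to0$. Write $\partial R_k=R_{k+1}-R_k$. With all sums over $i'\le k<j'$,
$$\frac1K\sum W_k\cdot\nabla Q(X_k)=\sum W_k\cdot\partial w_k-\sum W_k\cdot\partial(Y-X)_k-\sum W_k\cdot\partial X_k.$$
By (2.3), (2.5) and (2.6), the left side is $U\tau_l+\mathcal O(\tau_l^{1+\theta})+o(1)$. The middle sum on the right tends to zero, by summation by parts and (2.5).

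For the other two sums we use the bisection argument of Young [24]. Halve $[i',j']$ repeatedly, as evenly as possible, until single steps remain. Let $\mathsf Q_p(R)$ be the sum of squared increments of $R$ over the $p$th partition. Comparing the Riemann sums of successive partitions gives
$$\Big|\sum W_k\cdot\partial R_k-W_{i'}\cdot(R_{j'}-R_{i'})\Big|\le\Lambda\sum_{p\ge1}\sqrt{\mathsf Q_p(X)\mathsf Q_p(R)}.$$
The intervals of the $p$th partition have scaled length at most $t_p=2^{1-p}t_{ij}$. In (2.4) the increments of $z$ telescope, so (2.6) yields
$$\mathsf Q_p(X)\le4t_p\big(2^pt_p^\theta+26t_{ij}^\theta\big)\le C2^{-p\theta}t_{ij}^{1+\theta}.$$
Also $\mathsf Q_p(w)\le A\to0$. Thus the sum containing $w$ tends to zero, and the sum containing $X$ equals $V\cdot\Delta_lX+\mathcal O(\tau_l^{1+\theta})+o(1)$. This proves (2.8).

If $V=0$, then $|U|=1$, and (2.8) is impossible as $\tau_l\to0$. Otherwise (2.8) implies that $(\Delta_lX,\Delta_lz)/\tau_l\to\rho(V,U)$, where $\rho=-U/\|V\|^2$. Then
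$$\frac{\sigma_l-\sigma}{\tau_l}\to\rho U+2\rho\,u\cdot V-\|u\|^2=-\|\rho V-u\|^2\le0,$$
which contradicts (2.7). ∎

## 3. Stochastic gradient-free descent

### 3.1. Methods

Let all the $\xi_k$ and $\zeta_k$ be independent, and define $g_k$ by (1.1). For deterministic $\alpha_k,h_k>0$ and $\lambda_k\in(0,1]$, we study
$$m_k=(1-\lambda_k)m_{k-1}+\lambda_kg_k,\qquad x_{k+1}=x_k-\alpha_km_k,\qquad m_0=0.\tag{3.1}$$
The choice $\lambda_k=1$ gives the plain method.

Let $\mathbb E_k$ denote expectation given the past. Then $\bar g_k:=\mathbb E_kg_k=\nabla F_{h_k}(x_k)$. Since $\|g_k\|\le G(\xi_k)\|\zeta_k\|^2$, all conditional moments of $g_k$ and of $e_k=g_k-\bar g_k$ are uniformly bounded. Put
$$\mu_k=\frac{\alpha_k}{\lambda_k},\qquad\nu_k=\mu_k-\alpha_k,\qquad y_k=x_k-\nu_km_{k-1},\qquad H_k^h=F_h(x_k)+\frac{\nu_k}2\|m_{k-1}\|^2.$$

**Lemma 3.1.** *Under Assumption 2.1, for every $h>0$,*
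$$y_{k+1}=y_k-\alpha_kg_k-(\nu_{k+1}-\nu_k)m_k,\tag{3.2}$$
$$H_{k+1}^h\le H_k^h-\vartheta_k\alpha_k\|m_k\|^2+\alpha_k(g_k-\nabla F_h(x_k))\cdot m_k,\tag{3.3}$$
*where $\vartheta_k=1-\alpha_k/(2h)-(\nu_{k+1}-\nu_k)/(2\alpha_k)$.*

*Proof.* We have $\mu_km_k=\nu_km_{k-1}+\alpha_kg_k$, which gives (3.2). It also gives
$$\alpha_kg_k\cdot m_k\ge\alpha_k\|m_k\|^2+\tfrac{\nu_k}2\big(\|m_k\|^2-\|m_{k-1}\|^2\big).$$
Combine this with $F_h(x_{k+1})\le F_h(x_k)-\alpha_k\nabla F_h(x_k)\cdot m_k+\alpha_k^2\|m_k\|^2/(2h)$. ∎

### 3.2. Behavior of blocks of iterations

**Lemma 3.2.** *Under Assumption 2.1, fix $0<\eta<1/8$ and $q>0$, and let $K$ be sufficiently large. Suppose that*
$$\lambda_nK\ge1,\qquad\alpha_nK^{1/2+\eta}\le h_n,$$
*and that, on $[n,n+K]$, the ratios of consecutive terms of each of $\alpha_k,h_k,\lambda_k$ are within $K^{-3/2}$ of 1. Put $h=h_n$. With probability at least $1-K^{-q}$, either $(1-\lambda_n)\|m_{n-1}\|>K^{\eta/7}$, or*
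$$H_j^h-H_i^h+\frac{\|x_j-x_i\|^2}{8\alpha_n(j-i)}\le\alpha_nK^\eta\qquad(n\le i<j\le n+K).\tag{3.4}$$

*Proof.* Divide $x$, $f$, $h_k$ and $\alpha_k$ by $\alpha_n$, so that $\alpha_n=1$. The Lipschitz constants do not change. Put $\gamma=\eta/7$ and $\tilde m_k=(1-\lambda_k)m_{k-1}$, and assume $\|\tilde m_n\|\le K^\gamma$. Within the block, each of
$$|\alpha_k-1|,\qquad|\nu_{k+1}-\nu_k|,\qquad|\vartheta_k-1|,\qquad\|\bar g_k-\nabla F_h(x_k)\|$$
is $\mathcal O(K^{-1/2})$.

With probability at least $1-K^{-q}$, the following hold for all $n\le i<j\le n+K$, with sums over $i\le k<j$:
$$\|g_i\|\le K^\gamma,\qquad\Big\|\sum\alpha_ke_k\Big\|\le K^\gamma\sqrt{j-i},\qquad\sum\alpha_ke_k\cdot\tilde m_k\le\frac18\sum\|\tilde m_k\|^2+K^{4\gamma}.$$
The first two follow from Markov's and Burkholder's inequalities with high moments, and a union bound. For the third, let $M$ be the martingale on the left. The process $\exp(tM-\frac{t^2}2([M]+\langle M\rangle))$ is a supermartingale [2]. On the first event, $[M]+\langle M\rangle\le CK^{2\gamma}\sum\|\tilde m_k\|^2$. Taking $t=K^{-3\gamma}$, the bound fails with probability at most $e^{-K^\gamma}$ for each pair $i,j$.

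On this event, $\|m_k\|\le2K^\gamma$ throughout the block. Sum (3.3), using $m_k=\tilde m_k+\lambda_kg_k$ and
$$\alpha_k\|\bar g_k-\nabla F_h(x_k)\|\|m_k\|\le\|m_k\|^2/8+C/K.$$
This gives hypothesis (a) of Theorem 2.4 with $z_k=H_k^h$, $\mu=2/\lambda_n$ and $A=K^{5\gamma}$.

Let $\ell=K^{(1+\eta)/2}$, and fix an integer $r>2/\eta$. Split $[i,j]$ into consecutive pieces. End each piece when the iterate first reaches distance $\ell$ from the start of that piece, or at $j$. Each piece stays within distance $2\ell$ of its start.

Let $P$ be the Taylor polynomial of $F_h$ of degree $r$ at the start of a piece. Since $\ell/h\le K^{-\eta/2}$, (2.1) gives $\|\nabla P-\nabla F_h\|\le1/K$ and $|P-F_h|\le1$ on the piece. Hypothesis (b) now follows from the definitions of $y_k$ and $H_k^h$. By (3.2),
$$y_{k+1}-y_k+\nabla P(x_k)=-\alpha_ke_k+\mathcal O(K^{\gamma-1/2}),$$
which gives (c).

Apply Theorem 2.4 with $\theta=\gamma$. On a piece of $L$ steps, the increments satisfy
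$$\Delta z+\frac{\|\Delta x\|^2}{4L}\le CK^{6\gamma}\le\frac{K^\eta}8.$$
On every piece but the last, $\|\Delta x\|^2/L\ge K^\eta$, and so $\Delta z+\|\Delta x\|^2/(8L)\le0$. Summing over the pieces and using Cauchy–Schwarz proves (3.4). ∎

### 3.3. Convergence rate for general objectives

**Theorem 3.3.** *Under Assumption 2.1, fix $\beta>0$, and choose $\eta\in(0,1/8)$ with $(3+4\eta)/(1-4\eta)<3+\beta$. There is $\varepsilon_0>0$, depending only on $d,\beta,\eta$ and the moment bounds, with the following property. For $\delta>0$ and $0<\varepsilon\le\varepsilon_0$, run the plain method (1.1) with*
$$h=\delta K^{-\eta},\qquad\alpha=\delta K^{-1/2-2\eta},\qquad\text{where }K=\lceil\varepsilon^{-2/(1-4\eta)}\rceil.$$
*Let $\Delta\ge F(x_1)-F_{\inf}$, and let $R$ be independent and uniform on $\{1,\dots,N\}$. Then*
$$N\ge(1+\Delta/\delta)\,\varepsilon^{-3-\beta}\quad\Longrightarrow\quad\mathbb P\big(\Theta_\delta(x_R)\le\varepsilon\big)\ge9/10.$$

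*Proof.* By scaling, take $\delta=1$. There are $J=\lfloor N/K\rfloor\ge(1+\Delta)/\alpha$ complete blocks of $K$ steps. For the block starting at $n$, put $D=\max_{n\le j\le n+K}\|x_j-x_n\|$. Applying (3.4) before and after a maximizing index gives
$$F_h(x_{n+K})-F_h(x_n)+\frac{D^2}{8\alpha K}\le2\alpha K^\eta$$
with probability at least $1-K^{-4}$. The left side has $L^2$ norm $\mathcal O(\alpha K)$, so its expectation is at most $3\alpha K^\eta$.

Sum over the blocks, using $F_h(x_1)-\inf F_h\le1+\Delta$. For a uniformly chosen block,
$$\mathbb ED^2\le32\alpha^2K^{1+\eta}=32K^{-3\eta}.$$
Also $\mathbb E\|K^{-1}\sum e_k\|^2\le C/K$. Outside an event of probability $\mathcal O(K^{-3\eta})$, we therefore have $D\le1/4$ and $\|K^{-1}\sum e_k\|\le\varepsilon/4$. Since $\alpha K\ge1/\varepsilon$, it follows that
$$\Big\|\frac1K\sum\bar g_k\Big\|\le\frac D{\alpha K}+\frac\varepsilon4\le\frac\varepsilon2.$$
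By (2.2), this average is within $\varepsilon/2$ of $\partial_1F(x_j)$ for every $j$ in the block. Finally, $R$ lies in the incomplete block with probability at most $1/J$. ∎

**Proposition 3.4.** *Let $\varepsilon\le1/8$ and $\Delta\ge\delta$. Run (1.1) with any constants $h>0$ and $0<\alpha\le\delta$. Suppose that $\mathbb P(\Theta_\delta(x_R)\le\varepsilon)\ge1/2$ on every problem satisfying Assumption 2.1 with $G\le2$ and initial gap at most $\Delta$. Then $N\ge\Delta/(C\delta\varepsilon^3)$ for an absolute constant $C$.*

*Proof.* Take $\delta=1$. Here and in Section 4, examples depend only on the first coordinate, so we may take $d=1$. Let $F(x)=2\varepsilon|x|$ and $x_1=\Delta/(2\varepsilon)$. Success means $|x_R|\le1$.

If $f=F$, the expected distance traveled is at most $2\varepsilon\alpha N$. Markov's inequality forces $\alpha N\ge\Delta/(16\varepsilon^2)$.

Now let $f=F+\xi x$, with $\xi$ a uniform sign. Let $\varphi$ be the even $C^1$ function with $\varphi(0)=0$ and $\varphi''=\mathbf 1_{[-3,3]}$. By convexity, and by considering the event $1/2\le\zeta_k^2\le1$,
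$$\mathbb E_k\varphi(x_{k+1})-\varphi(x_k)\ge-6\varepsilon\alpha+C^{-1}\alpha^2\mathbf 1_{|x_k|\le1}.$$
On the other hand, $\mathbb E\varphi(x_{N+1})-\varphi(x_1)\le3\mathbb E|x_{N+1}-x_1|\le C\alpha(\sqrt N+\varepsilon N)$. Success with probability $1/2$ therefore forces $\alpha N\le C(\sqrt N+\varepsilon N)$. Combining the two bounds on $\alpha N$ proves the claim. ∎

## 4. Methods with momentum

### 4.1. Parameter schedules

We say that a positive sequence $u_k$ has *index* $a$ if $u_{k+1}/u_k=1-a/k+\mathcal O(k^{-2})$. In that case $k^au_k$ has a positive limit.

**Assumption 4.1.** The sequences $\alpha_k,h_k,\lambda_k$ have indices $s,c,b$, where $0<c\le s\le1$ and $0\le b\le1$. For large $k$, $\alpha_k\le h_k$. If $b=1$, then $\lim k\lambda_k\ge1$.

Constants may now depend on the schedules. The momentum of [16] has $\lambda_k=k^p/\sum_{j\le k}j^p$ with $p>0$, so $b=1$ and $k\lambda_k\to p+1$. Define
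$$s_*=\min\Big\{\frac{1+2c}3,\ 1-b\Big\}.$$

### 4.2. Convergence for general objectives

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold and that $s>s_*$. Then the iterates (3.1) satisfy $\sup_kF(x_k)<\infty$ almost surely. If also $b\le s$, then almost surely $\Theta_\delta(x_k)\to0$ for every $\delta>0$, and hence every cluster point is Clarke stationary.*

*Proof.* Put $t_j=\sum_{k<j}\alpha_k$. We first show that, almost surely,
$$H_k^0\ \text{converges},\qquad\lim_{i\to\infty}\ \sup_{j>i}\frac{\|x_j-x_i\|^2}{t_j-t_i}=0.\tag{4.1}$$

*Case $s+b>1$.* Here the usual heavy-ball energy argument suffices; compare [9, 25]. Use (3.3) with $h=h_k$. Assumption 4.1 gives $\limsup(\nu_{k+1}-\nu_k)/\alpha_k\le1-s$, so $\liminf\vartheta_k\ge s/2$. Hence, for large $k$,
$$\mathbb E_kH_{k+1}^{h_{k+1}}\le H_k^{h_k}-\tfrac s4\alpha_k\mathbb E_k\|m_k\|^2+C\alpha_k\lambda_k+\sqrt d\,|h_{k+1}-h_k|.$$
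The last two terms are summable. By the almost-supermartingale theorem [21], the energy converges and $\sum\alpha_k\|m_k\|^2<\infty$. Cauchy–Schwarz gives (4.1).

*Case $s+b\le1$.* Now $3s>1+2c$. Choose $\kappa$ slightly above $1-s$, and then a small $\eta>0$, so that
$$1-s+\kappa\eta<\kappa<\tfrac23,\qquad\kappa(\tfrac12+\eta)<s-c.$$
Divide the indices into consecutive blocks, giving the block that starts at $n$ the length $K=\lceil n^\kappa\rceil$. All late blocks satisfy the hypotheses of Lemma 3.2. Almost surely $\|m_k\|\le\max_{j\le k}\|g_j\|\le k^{o(1)}$. By Borel–Cantelli, (3.4) therefore holds on all late blocks.

The errors $\alpha_nK^\eta$ are summable over the blocks, because $\sum_nn^{-s-\kappa+\kappa\eta}<\infty$. By (2.1), the errors from changing $h$ between blocks are summable too. Adding (3.4) and using Cauchy–Schwarz gives
$$\limsup_{i\to\infty}\ \sup_{j>i}\Big(H_j^0-H_i^0+\frac{\|x_j-x_i\|^2}{16(t_j-t_i)}\Big)\le0.$$
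Since $H_k^0\ge F_{\inf}$, this implies (4.1).

In both cases $F(x_k)\le H_k^0$ is bounded.

Now suppose that $b\le s$. Then $\sum|\nu_{k+1}-\nu_k|<\infty$. Since $\mathbb E\|m_k\|\le C$, also $\sum|\nu_{k+1}-\nu_k|\|m_k\|<\infty$ almost surely. The bound $\|y_k-x_k\|^2\le2\nu_k(H_k^0-F_{\inf})$ shows that $M=\sup_k\|y_k-x_k\|$ is finite.

Fix $T\in\mathbb N$, and let $j=j(i)$ be the first index with $t_j-t_i\ge T$. Burkholder's inequality and Borel–Cantelli give $\sum_{k=i}^{j-1}\alpha_ke_k\to0$. By (4.1), $\max_{i\le k\le j}\|x_k-x_i\|\to0$. Summing (3.2) yields
$$\limsup_{i\to\infty}\Big\|\frac1{t_j-t_i}\sum_{k=i}^{j-1}\alpha_k\bar g_k\Big\|\le\frac{2M}T.$$
By (2.2), the distance of this average from $\partial_\delta F(x_i)$ tends to zero. Let $T\to\infty$. ∎

### 4.3. Divergence below the threshold

The next example uses a known physical effect: noise of spatially varying strength can carry a particle uphill [4].

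**Theorem 4.3.** *Under Assumption 4.1, suppose that $s<s_*$. In every dimension there is a problem satisfying Assumption 2.1, with $G\le2$, on which $F(x_k)\to+\infty$ with positive probability.*

*Proof.* Choose a real number $\rho$ with
$$\frac{3s-1}2<\rho<\min\Big\{c,\ s-\frac b2\Big\}.$$
We remove the momentum by a standard change of variables; compare [22]. Put
$$\hat\nu_k=\sum_{j\ge k}\alpha_j\prod_{l=k}^j(1-\lambda_l),\qquad\hat\alpha_k=\lambda_k(\alpha_k+\hat\nu_{k+1}),\qquad\hat x_k=x_k-\hat\nu_km_{k-1}.$$
Then $\hat x_{k+1}=\hat x_k-\hat\alpha_kg_k$. Since $b<1$, the product $\prod_{l=k}^{2k}(1-\lambda_l)$ decays faster than every power of $k$. Consequently $\hat\nu_k\le C\mu_k$ and $\hat\alpha_k\asymp\alpha_k$.

*Construction.* Stage $i$ consists of the steps $2^i\le k<2^{i+1}$, for $i\ge i_0$, where $i_0$ is large. Put $\ell_i=2^{-\rho i}$ and $a_i=2^{(\rho-s)i}$. In stage $i$ we have $c_1a_i\ell_i\le\hat\alpha_k\le Ca_i\ell_i$ for some $c_1>0$. Set
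$$c_0=c_1/450,\qquad c_2=c_0c_1/5,\qquad n_i=\lfloor c_22^ia_i^2/2\rfloor.$$
The integers $n_i$ grow geometrically.

Lay out adjacent intervals $J_{i_0-1},I_{i_0},J_{i_0},I_{i_0+1},\dots$ from left to right.

- The interval $J_i$ has length $4\ell_i$ and midpoint $u_i$.
- The interval $I_i$ consists of $n_i$ cells of length $\ell_i$.

Since $n_i\ell_i\to\infty$, these intervals fill a half-line. Extend $J_{i_0-1}$ to $-\infty$, and start at $x_1=u_{i_0-1}$.

Let $\phi$ equal 1 on the middle fifth of each cell, and 0 elsewhere. With $\xi$ a uniform sign, define
$$F'=c_0a_i(10\phi-1)\ \text{ on }I_i\cup J_i,\qquad f(x,\xi)=F(x)+\xi\int_0^x\phi.$$
Across $I_i$, the function $F$ rises by $c_0a_in_i\ell_i\asymp2^{(1-3s+2\rho)i}\to\infty$. It varies by only $\mathcal O(2^{-si})$ on a cell or on $J_i$. Thus $F(x)\to\infty$ as $|x|\to\infty$, and Assumption 2.1 holds.

We have $g_k=\zeta_k^2(\overline{F'}+\xi_k\bar\phi)$, where bars denote averages over the probing segment from $x_k$ to $x_k+h_k\zeta_k$. Call stage $i$ *successful* if $\hat x_k\ge u_i$ for some $k\in[2^i,2^{i+1}]$.

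*The iterates do not fall back.* Condition on the event that $|\zeta_k|$ is extremely small for all $k<2^{i_0}$. This event has positive probability. It makes the displacement and the momentum at time $2^{i_0}$ as small as we wish.

Fix a small $\gamma>0$. Let $m_k^\xi$ be the part of $m_k$ contributed by the terms $\xi_j\zeta_j^2\bar\phi$ with $j\ge2^{i_0}$. The squared averaging weights sum to $\mathcal O(\lambda_k)$. By Burkholder's inequality, with conditional probability at least $3/4$,
$$\zeta_k^2\le k^\gamma,\qquad|m_k^\xi|\le k^{\gamma-b/2}\qquad\text{for all }k\ge2^{i_0}.\tag{4.2}$$
Suppose that (4.2) holds and that all stages before $i$ are successful. We claim that, for $2^i\le k\le2^{i+1}$,
$$\hat x_k\ge u_{i-1}-\ell_{i-1},\qquad|x_k-\hat x_k|+h_k|\zeta_k|+|\hat x_{k+1}-\hat x_k|\le k^{-\gamma}\ell_i.\tag{4.3}$$

We argue by induction on $k$, across all stages. The earlier instances of (4.3) give $|\overline{F'}|\le Cj^{\rho-s}\le Cj^{-b/2}$ at each earlier step $j\ge2^{i_0}$. Hence $|m_{k-1}|\le Ck^{\gamma-b/2}$. The sum in (4.3) is then at most $Ck^\gamma(k^{b/2-s}+k^{-c})$, which proves the second bound if $\gamma$ is small.

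For the first bound, the level $u_{i-1}$ has already been reached. A step from its right cannot pass $u_{i-1}-\ell_{i-1}$. Between these two levels the probing segment lies in $J_{i-1}$, so $g_k\le0$ and $\hat x_k$ does not decrease. This proves (4.3).

*The iterates advance.* Choose a smooth 1-periodic function $\chi$ that vanishes near the integers, with $|\chi'|\le1/2$, and with $\chi''=1$ on $[0.3,0.7]$. Put $\Phi(x)=x+\ell_i\chi((x-\inf I_i)/\ell_i)$ on $I_i$, and $\Phi(x)=x$ elsewhere. Consider a step of stage $i$ at which
$$u_{i-1}-\ell_{i-1}\le\hat x_k<u_i,\qquad|x_k-\hat x_k|\le k^{-\gamma}\ell_i.\tag{4.4}$$

Write $\omega=\zeta_k^2\bar\phi$. If $\zeta_k^2\le k^\gamma$ and $\omega\ne0$, then $\Phi''(\hat x_k)=1/\ell_i$. The event $\zeta_k^2>k^\gamma$ contributes less than any power of $k$. Also $1/2\le\Phi'\le3/2$ and $|\Phi'''|\le C\ell_i^{-2}$. Taylor's formula therefore gives
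$$\mathbb E_k\Phi(\hat x_{k+1})-\Phi(\hat x_k)\ge c_0\hat\alpha_ka_i\Big(\frac12-15\,\mathbb E_k\omega\Big)+\frac{\hat\alpha_k^2}{2\ell_i}\mathbb E_k\omega^2-o(\hat\alpha_ka_i).$$
Since $15\omega\le1/4+225\omega^2$, the right side is at least $c_2a_i^2\ell_i$.

If (4.4) holds for all $k\in[2^i,2^{i+1}]$, the accumulated drift is at least $2n_i\ell_i$. But $\Phi$ varies by at most $(n_i+C)\ell_i$ on the range in (4.4). The martingale part, stopped when (4.4) fails, has variance $\mathcal O(n_i\ell_i^2)$. By Chebyshev's inequality, this event has probability $\mathcal O(1/n_i)$.

By (4.3), if (4.2) holds and the earlier stages are successful, then (4.4) can fail only through success of stage $i$. For large $i_0$, all stages are therefore successful, and (4.2) holds, with conditional probability at least $1/2$. Then (4.3) gives $x_k\to\infty$. ∎

### 4.4. Nonconvergence under long memory

**Theorem 4.4.** *Under Assumption 4.1, suppose that $b>s$. In every dimension there is a problem with $f=F$, satisfying Assumption 2.1, on which $\limsup_k\Theta_{1/2}(x_k)\ge1/4$ with positive probability.*

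*Proof.* Start at $x_1=0$. For a rapidly increasing sequence $p_1,p_2,\dots$, put
$$F'(x)=-2^{-j}-\tfrac12\sin(x-p_j)\,\mathbf 1_{[p_j,p_j+2\pi]}(x)\qquad\text{on }[p_j-2,p_j+8],$$
and $F'(x)=-1/(2+2x^2)$ elsewhere. Then $F$ is 1-Lipschitz and bounded below.

The event $\Omega=\{h_k|\zeta_k|\le1/4\text{ for all }k\}$ has positive probability. On $\Omega$, we have $g_k\le0$ when $x_k\le p_1-1$ or $x_k\in[p_{j-1}+7,p_j-1]$. If the iterate enters such an interval with $m_k\le0$, it keeps moving right. It leaves the interval in finite time almost surely. Indeed, $-F'$ is bounded away from zero on the part being crossed, the weighted averages of $\zeta_k^2$ tend to 1, and $\sum\alpha_k=\infty$.

It remains to cross the valleys. Put $\omega_k=\sqrt{\alpha_k\lambda_k}$ and $v_k=-\sqrt{\mu_k}\,m_k$. Since $s<b\le1$, both $\lambda_k$ and $1/k$ are $o(\omega_k)$. Hence
$$x_{k+1}=x_k+\omega_kv_k,\qquad v_k=(1+o(\omega_k))v_{k-1}-\omega_kg_k.$$

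Measure time by $\sum\omega_k$, and consider a window of bounded length starting at a late stopping time. The partial sums of $\omega_ke_k$ tend to zero uniformly in probability, by Doob's inequality. On $[p_j-\frac32,p_j+\frac{15}2]$, the derivative $F'$ is Lipschitz and $\bar g_k=F'(x_k)+o(1)$. The steps tend to zero almost surely.

Suppose that the iterate reaches $p_j-1$ with velocity $v\in[0,10]$. By Gronwall's inequality, it then tracks the solution of $\ddot x=-F'(x)$. Along this solution,
$$\tfrac12\dot x^2=\tfrac12v^2+F(p_j-1)-F(x)\ge2^{-j}(x-p_j+1).$$
So the solution passes $p_j+7$ with positive velocity, within a time bounded in terms of $j$. If $v>10$, the same noise estimate and $|F'|\le1$ keep the velocity above $v/2$ until the crossing, which takes time at most 2.

Thus, for any $\epsilon_j>0$, there is an index $k_j$ such that a crossing begun after $k_j$ fails with probability at most $\epsilon_j$. This index does not depend on the positions of the valleys. Since $\mathbb E|m_k|\le1$, we can take $p_j$ so large that arrival before $k_j$ has probability at most $\epsilon_j$.

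Choose $2\sum\epsilon_j<\mathbb P(\Omega)$. With positive probability every valley is crossed. For each large $j$, some iterate then lies within $1/2$ of $p_j+\pi/2$, where $\Theta_{1/2}\ge\frac12\cos1>\frac14$. ∎

## 5. Conclusions

In fixed dimension and under Assumption 2.1, plain gradient-free descent with Gaussian directions attains the exponent 3 that was previously known for modified methods. Under Assumption 4.1, the stability threshold is $s_*=\min\{(1+2c)/3,1-b\}$. In the stable range, last-iterate stationarity on every problem is equivalent to $b\le s$.

These results apply to the two methods of [16], where $h_k=\alpha_k$. On this class of objectives, the plain method can diverge for every $s<1$. The method with polynomial weights keeps the objective values bounded for every $0<s\le1$, but its last iterate becomes stationary on every problem only when $s=1$.

We have not settled the boundary case $s=s_*$. The constant in Theorem 2.4 comes from a compactness argument, so Theorem 3.3 gives no explicit dependence on $d$ and does not replace the dimension-explicit bound of [13].
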